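# Chunking from Verdicts: The Cost of Fitting Hit-Gated Indices without Evidence Labels, with and without Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised chunking fits a retrieval index to questions whose evidence has been annotated. We ask whether the annotation can be dropped. In our model each question is answered once from a trial index, and the only feedback is one bit saying whether the answer was right. We study the hit-gated indices of Zhao et al. (2026), with at most $K$ chunks of at most $L$ blocks, and assume that more context never hurts. We treat as constants the number $k$ of retrieved chunks, the numbers of hits and evidence blocks per question, and the number of chunks meeting any $L$ consecutive blocks.

If a trial index may cover each block twice, then $\tilde O(K/\epsilon^3)$ questions suffice to estimate the complete-evidence recall of all indices simultaneously to within $\epsilon$. For the answer accuracy of an arbitrary unknown monotone reader, $\tilde O(K/\epsilon^{2k+2})$ suffice. For small $\epsilon$ and $L>1/\epsilon$, both bounds are optimal up to logarithmic factors, even for selecting one good partition. If trial chunks must be disjoint, the cost of selecting a partition at a fixed small $\epsilon$ rises from $\tilde O(K)$ to $\tilde\Theta(KL^k)$. The general learner enumerates the candidate indices. For the fractional coverage objective of Zhao et al., we give one that runs in polynomial time.

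## 1 Introduction

A retrieval-augmented generation (RAG) system can show its generator only what its chunks contain. Zhao et al. (2026) made the choice of chunks a supervised problem. Their QESChunker takes questions with annotated evidence and maximizes evidence coverage, over partitions or over overlapping indices.

They name two limitations. The method needs enough question–evidence supervision, and it is not known how evidence recall converts into answer quality. Both would be addressed by fitting the index to *verdicts*, the right-or-wrong signals produced by users or by an answer checker.

A verdict, however, says little. It does not tell which block was missing, and it concerns just one of exponentially many indices. The next question may be about another part of the document. We determine how many verdicts are needed, and find that the answer depends sharply on whether chunks may overlap *during learning*, even when the final index is a partition.

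Our contributions, under the hit gate and with the constants listed in the abstract, are:

1. **One bit per question replaces annotation.** Using trial indices that cover each block at most twice, $\tilde O(K/\epsilon^3)$ verdicts evaluate the complete-evidence recall of every index. The questions may be adversarial, and each trial index is fixed before its question is seen. For fractional coverage, the learner runs in polynomial time and feeds the QESChunker dynamic program directly (§5.1, §5.3).

2. **Answer accuracy can be fitted directly.** For any monotone reader, $\tilde O(K/\epsilon^{2k+2})$ verdicts suffice, with no knowledge of how evidence converts into answers. The exponents $3$ and $2k+2$ are both optimal when $L>1/\epsilon$ (§5.1, §5.2).

3. **Overlap saves a factor of $L^k$, up to logarithms.** With disjoint trial chunks under the same length cap, selecting a partition for complete-evidence recall at a fixed small $\epsilon$ takes $\tilde\Theta(KL^k)$ verdicts in the worst case (§4).

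**Table 1.** Worst-case number of questions needed to select an $\epsilon$-optimal partition into $K$ chunks with lengths in $[L/4,L]$. Questions have at most $k$ hits and $4k$ evidence blocks. Here $k$ is fixed, $\epsilon$ is small, and $L>1/\epsilon$.

| Supervision | Trial chunks | Objective | Questions |
|---|---|---|---|
| Evidence labels | not needed | complete evidence | $\tilde O(K/\epsilon^2)$ (standard) |
| Verdicts | overlapping | complete evidence | $\tilde\Theta(K/\epsilon^3)$ |
| Verdicts | overlapping | any monotone reader | $\tilde\Theta(K/\epsilon^{2k+2})$ |
| Verdicts | disjoint | either | $\tilde\Theta(KL^k)$ at fixed $\epsilon$ |

## 2 Related Work

**Chunking and evidence.** Atomic blocks, hit sets and the hit gate come from Zhao et al. (2026), whose guarantees concern optimization on annotated data. Liu and Ding (2026) locate the evidence for one question by repeated verifier calls, and show that alternative admissible evidence makes prediction harder. We have one call per question and learn an index shared by all questions.

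**Learning from threshold feedback.** The closest techniques come from estimating distribution functions, a problem studied under comparison feedback by Meister and Nietert (2021). Okoroafor et al. (2023) show that $\Theta(\epsilon^{-3}\log n)$ threshold queries estimate an adversarial sequence in $[n]$. We borrow their idea of running exponential weights on importance-weighted widths of upper and lower bounds. Castiglioni et al. (2026) keep the exponent $3$ in every fixed dimension for i.i.d. points and orthant queries, using a hierarchy of boxes. Our dyadic hierarchy is in that spirit, and in that of range trees (Bentley, 1980).

These papers estimate one distribution function with freely chosen queries. Here the relevant coordinates change with each question, and the trial is committed before they are known. There are exponentially many targets. Moreover, evidence can be reached from either side, so success is not an orthant event.

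**Bandits.** Treating each possible context as an arm of EXP4 (Auer et al., 2002) gives $\tilde O(KL^{2k}/\epsilon^2)$ questions for selection, provided the learner sees the hits before acting. Controlling the variance of all policies at once follows Dudík et al. (2011). Our lower bounds use the information argument of Auer et al. and hidden bumps as in Kleinberg and Leighton (2003). The gain from overlap resembles the gain from posting two prices in bilateral trade (Azar et al., 2022).

## 3 Problem Setup and Unified Estimator

### 3.1 Blocks, hits, and readers

A document consists of blocks $1,\dots,n$. A *chunk* is an interval of at most $L$ blocks, where $2\le L\le n$, and an *index* is a set of chunks. The *ply* of an index is the largest number of chunks sharing a block. Its *density* is the largest number of chunks meeting $L$ consecutive blocks. A partition with minimum chunk length $L_{\min}$ has density at most $L/L_{\min}+2$.

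Let $\Pi$ be a finite family of *candidates*. A candidate $S$ is an index of density at most $\rho$ together with a known retrieval rule. Question $t$ has a hit set $H_t$ of at most $\kappa$ blocks. The rule returns a *context* $X_t(S)$, which is a union of at most $k$ chunks of $S$, each containing a hit. We call these the *retrieved* chunks. Two chunks per hit always suffice to express such a union, so we assume $k\le2\kappa$.

The *plain gate* returns the union of all chunks containing a hit. A rule may instead rerank those chunks and keep the best $k$.

The *reader* is a hidden function $u_t$, where $u_t(X)\in[0,1]$ is the probability of a right answer from context $X$. We consider two classes.

- A **monotone** reader is nondecreasing in $X$ and depends only on $X\cap R_t$, for a hidden set $R_t$ of at most $\sigma$ blocks. This allows redundant evidence and arbitrary partial credit.
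- A **conjunctive** reader has the form $u_t(X)=\sum_R w_t(R)\,\mathbf 1[R\subseteq X]$, with hidden nonnegative weights of total at most one. Complete-evidence recall puts weight one on $R_t$. The fractional coverage $|R_t\cap X|/|R_t|$ of Zhao et al. spreads the weight over singletons.

The value of a candidate on $m$ questions is
$$F(S)=\frac1m\sum_{t=1}^m u_t\big(X_t(S)\big).$$

### 3.2 Trials and verdicts

In round $t$ the learner draws a *trial index* of ply at most $\tau\in\{1,2\}$. It need not belong to $\Pi$ or cover the document, and its total length is at most $2n$. The question and its reader may depend on the past, but not on the current draw. The trial index is served through the plain gate, producing a context $X$. The learner sees $H_t$, can compute every $X_t(S)$, and receives one bit $Y_t$ with mean $u_t(X)$.

A learner **evaluates** $\Pi$ if, with probability at least $1-\beta$, its output satisfies $|\hat F(S)-F(S)|\le\epsilon$ for every $S\in\Pi$. For i.i.d. questions, it **selects** from $\Pi$ if, with probability at least $2/3$, it outputs a candidate whose expected value on a fresh question is within $\epsilon$ of the best. By Hoeffding's inequality, each evaluation bound below also gives a selection bound of the same order.

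Throughout, $\epsilon,\beta\in(0,1)$ and
$$D=\lfloor\log_2L\rfloor+1,\qquad \lambda=\ln(4|\Pi|/\beta),\qquad \Lambda=(\kappa\rho\sigma D)^{O(k)}.$$
For indices with at most $K$ chunks and a common retrieval rule, $\lambda=O(K\log n+\log(1/\beta))$. The notation $\tilde O$ treats $k,\kappa,\rho,\sigma,\beta$ as constants and hides powers of $\log n$.

### 3.3 One learner for both settings

**Drawing a trial.** A *dyadic interval* is a set $\{i2^j+1,\dots,(i+1)2^j\}$ with $2^j\le L$. The *ends* of an interval are the two cut positions that bound it. The *marks* of $S$ are the ends and midpoints of all dyadic intervals containing the first or last block of a chunk of $S$; singletons contribute only their ends. The *pool* $\mathcal P(S)$ consists of the chunks with both ends at marks, and the chunks of length exactly $L$ with one end at a mark.

For a hit set $H$, let $U$ be the set of blocks at distance less than $L$ from a hit. Only $O(\rho D)$ marks lie within $2L$ of any hit. Hence at most $P=O(\kappa\rho^2D^2)$ pool chunks meet $U$, whatever $H$ and $S$ are. Put $\theta=1/(2P)$.

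Given a distribution $p$ on $\Pi$, draw $S\sim p$ and sample each chunk of $\mathcal P(S)$ independently with probability $\theta$. Then delete every chunk containing a block that lies in more than $\tau$ sampled chunks. The result is the trial index.

A round is *clean* if the sampled chunks meeting $U$ number at most $2k$, each contain a hit, and have ply at most $\tau$. These chunks then lie inside $U$, so none is deleted and their union is served. Let $Q(X)$ be the probability that the round is clean and serves $X$. The learner can compute $Q$ once it sees $H$.

Call $X$ *available* to $S$ if it is the union of at most $2k$ chunks of $\mathcal P(S)$ that each contain a hit and have ply at most $\tau$. Since $(1-\theta)^P\ge1/2$,
$$Q(X)\ \ge\ \tfrac12\theta^{2k}\,\Pr_{S\sim p}[X\text{ is available to }S].\tag{1}$$

**Brackets.** Fix $M\ge2\theta^{-2k}$, $N\ge1$ and $\gamma\in(0,1]$. A *bracket* is built from $p$ and the visible part of a question. It gives each $S$ a set $\mathcal X(S)$ of at most $M$ contexts available to $S$, and two linear forms
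$$c_S(u)=\sum_{X\in\mathcal X(S)}c_{S,X}\,u(X),\qquad g_S(u)=\sum_{X\in\mathcal X(S)}g_{S,X}\,u(X),$$
with coefficients in $[-M,M]$. We require $|\bigcup_S\mathcal X(S)|\le N$ and, for every admissible reader $u$,
$$\big|u(X_t(S))-c_S(u)\big|\le g_S(u)\ \text{ for all }S,\qquad \mathbb E_{S\sim p}\,g_S(u)\le\gamma.\tag{2}$$

**Estimates.** Let $\omega(X)=\Pr_{S\sim p}[X\in\mathcal X(S)]$. Call $S$ *exceptional* if $\omega(X)<\gamma/N$ for some $X\in\mathcal X(S)$. For exceptional $S$ set $\hat c(S)=0$ and $\hat g(S)=V(S)=1$.

For other $S$, set $V(S)=M^2\sum_{X\in\mathcal X(S)}1/Q(X)$. If the round is clean and serves some $X\in\mathcal X(S)$, set
$$\hat c(S)=c_{S,X}\,Y_t/Q(X),\qquad \hat g(S)=g_{S,X}\,Y_t/Q(X).$$
Otherwise set both to zero.

> **Algorithm 1: Evaluating all candidates from verdicts**
>
> 1. Set $\eta=\gamma/(2M^3N)$, and $Z(S)=0$ for all $S$.
> 2. For $t=1,\dots,m$:
>    - Draw a trial index from $p_t(S)\propto e^{\eta Z(S)}$.
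>    - Observe the question and its verdict.
>    - Build a bracket for $p_t$, using neither the trial nor the verdict.
>    - Compute $\hat c_t,\hat g_t,V_t$, and add $\hat g_t(S)+2\eta V_t(S)$ to each $Z(S)$.
> 3. Return $\hat F(S)=\frac1m\sum_t\hat c_t(S)$.

**Proposition 1 (Brackets suffice).** *Suppose a bracket exists for every question and every $p$. Then, with probability at least $1-\beta$, every $S\in\Pi$ satisfies*
$$m\,|\hat F(S)-F(S)|\le 8\gamma m+6M^3N\lambda/\gamma .$$
*In particular, with $\gamma=\epsilon/16$, any $m\ge192M^3N\lambda/\epsilon^2$ questions suffice to evaluate $\Pi$.*

*Proof sketch.* The score $Z(S)$ measures the accumulated uncertainty about $S$. Each round adds only $O(\gamma)$ to it on average under $p_t$, and $p_t$ favors the most uncertain candidates. Hence no score grows quickly. Appendix A gives the full proof.

It remains to find brackets with small $N$. This is where the two settings differ.

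## 4 Setting 1: Non-overlapping Trials

All our lower bounds use one family. Let $4\mid L$, $3k\mid K$ and $n=(2L+1)K/3$. Let $\Pi^\star$ consist of the partitions into exactly $K$ chunks with lengths in $[L/4,L]$, under the plain gate. Its density is at most $6$.

**Theorem 1 (The cost of disjoint trials).** *Suppose every trial index has ply one.*

*(a) If all candidates are partitions and the readers are monotone, then $\Lambda L^k\lambda/\epsilon^{k+2}$ questions suffice to evaluate $\Pi$.*

*(b) Let $L\ge16$ and $\epsilon\le1/32$. Selecting from $\Pi^\star$ requires $\Omega\big(\frac Kk(L/2)^k/\epsilon^2\big)$ questions. This holds for complete-evidence recall with $k$ hits and at most $2k$ evidence blocks, even if trials are chosen after the hits are seen.*

*Proof sketch.* For (a), keep the left end of each retrieved chunk and round only its right end. For (b), hide around each hit two evidence blocks at distance $L-1$. A disjoint index returns at most one chunk per hit, so it covers this evidence only if it guesses all $k$ positions at once. Appendices B.3 and D.2 give the full proofs.

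## 5 Setting 2: Overlapping Trials

Two chunks through one hit let the learner move the left and right ends of a context separately. This removes the polynomial dependence on $L$.

### 5.1 Evaluating every index

**Theorem 2 (Ply two suffices).** *With trial indices of ply at most two, Algorithm 1 evaluates $\Pi$ from the following numbers of questions.*

*(a) For monotone readers, $\Lambda\lambda/\epsilon^{2k+2}$.*

*(b) For conjunctive readers, $\Lambda\lambda/\epsilon^{3}$, provided that either*

- *(i) every set of positive weight has at most $\sigma$ blocks, or*
- *(ii) every candidate is a partition into chunks of at least $L/\sigma$ blocks.*

*If trials may be chosen after the question is seen, no density bound is needed and $\rho$ drops out of $\Lambda$.*

Under (ii), the evidence sets may have any size and shape.

*Proof sketch.* For (a), divide $U$ into $\tilde O(1/\gamma)$ cells that a random candidate rarely cuts, and round the at most $2k$ ends of its context inward and outward. This uses $\tilde O(\gamma^{-2k})$ contexts.

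For (b), expand $\mathbf 1[R\subseteq X]$ into a short signed sum of tests. The tests form a forest in which each test implies its parent, and few tests are true for any one $R$. Pruning the forest where $p$ has little weight leaves $\tilde O(1/\gamma)$ tests, for every fixed $k$. Appendices B and C give the full proofs.

### 5.2 Both exponents are optimal

**Theorem 3 (Matching lower bounds).** *Let $\epsilon\le1/(128k)$ and $L>1/\epsilon$. Allow trial indices of any ply, chosen after the hits are seen. Selecting from $\Pi^\star$ requires*

*(a) $\Omega_k(K/\epsilon^{2k+2})$ questions for monotone readers with $k$ hits and at most $4k$ evidence blocks;*

*(b) $\Omega(K/\epsilon^3)$ questions for evidence recall with one hit and one evidence block, so $k=1$.*

*Proof sketch.* Questions from opposite sides of a cut pull it equally in both directions, except for a gain of order $\epsilon$ at one hidden position. Redundant evidence can hide such a gain at one point of a $2k$-dimensional grid of cut positions. Appendix D.3 gives the full proof.

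Thus, for fixed $k$, needing evidence from several chunks does not change the exponent of $1/\epsilon$. Allowing pieces of evidence to substitute for one another does.

### 5.3 A polynomial-time learner for fractional coverage

Under the plain gate with $u_t(X)=|R_t\cap X|/|R_t|$, the value $F$ is exactly the coverage term of Zhao et al.

**Theorem 4 (QESChunker without evidence labels).** *For fractional coverage under the plain gate, there is a learner with trials of ply at most two that uses*
$$m=K\,(\kappa\rho D)^{O(1)}\log(n/\beta)/\epsilon^3$$
*questions and $\mathrm{poly}(n,m)$ real-arithmetic operations. It evaluates all indices with at most $K$ chunks and density at most $\rho$, overlapping or not. Each $\hat F(S)$ is computable in polynomial time, and on partitions $\hat F$ is a sum of per-chunk values.*

The structural term of QESChunker is known and is also additive. Take $\rho=L/L_{\min}+2$ and run the dynamic program of Zhao et al. on the estimated values. With probability at least $1-\beta$, it returns a partition within $2\epsilon$ of the optimum of their full objective, among partitions into $K$ chunks with lengths in $[L_{\min},L]$.

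*Proof sketch.* Fractional coverage is a sum of local terms, each specified by four blocks. We run one small copy of Algorithm 1 for every $L$ blocks of the document, and all copies share the same verdicts. Appendix E gives the full proof.

## 6 Limitations

The guarantees assume the hit gate and a reader that is not harmed by extra context. Distraction and ordering effects are outside the model. The separation in Theorem 1 compares trials under the same length cap, and we do not claim it for fractional coverage.

The results count questions and are asymptotic. Algorithm 1 enumerates $\Pi$, and its logarithmic factor has an exponent growing with $k$. Only Theorem 4 claims polynomial time. Trial indices are redrawn every round, may contain short chunks, and often return nothing, so we do not bound the loss in answer quality during learning. We report no experiments.

## 7 Conclusion

In the hit-gated model with bounded local parameters, evidence annotation can be replaced by one verdict per question. The worst-case price is $\tilde\Theta(K/\epsilon^3)$ questions for complete-evidence recall and $\tilde\Theta(K/\epsilon^{2k+2})$ for arbitrary monotone readers, when $L>1/\epsilon$. For long chunks these rates require overlapping trials, and ply two is enough. Overlap is therefore a resource for learning where to cut, even when the final index has none.

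## A Proof of Proposition 1

**One round.** Let $\mathbb E_t$ denote expectation given the past, question $t$ and its reader. We omit the subscript $t$ on the estimates and on $p$.

By (1), $Q(X)\ge\omega(X)/M$. For non-exceptional $S$ we have $\mathbb E_t\hat c(S)=c_S(u_t)$ and $\mathbb E_t\hat g(S)=g_S(u_t)$. Also $1/Q(X)\le MN/\gamma$ on $\mathcal X(S)$, so $|\hat c|,|\hat g|\le M^2N/\gamma$ and $V\le M^4N/\gamma$. Hence every $S$, exceptional or not, satisfies
$$|u_t(X_t(S))-\mathbb E_t\hat c|\le\mathbb E_t\hat g,\qquad \mathbb E_t\hat c^2,\ \mathbb E_t\hat g^2\le V,\qquad \eta|\hat c|,\ \eta|\hat g|\le\tfrac12,\qquad \eta^2V\le\tfrac14.\tag{3}$$

The exceptional candidates have $p$-mass at most $N\cdot\gamma/N=\gamma$. Since $g_S(u_t)\ge0$ for all $S$, (2) gives
$$\mathbb E_{S\sim p}\mathbb E_t\hat g(S)\le2\gamma .$$
Moreover,
$$\eta\,\mathbb E_{S\sim p}V(S)\le\eta\Big(1+M^2\sum_X\frac{\omega(X)}{Q(X)}\Big)\le2\eta M^3N=\gamma .$$

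**The scores stay small.** Put $z=\hat g+2\eta V$. By (3), $|\eta z|\le1$ and $\mathbb E_tz^2\le2V+8\eta^2V^2\le4V$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_{S\sim p}\mathbb E_te^{\eta z(S)}\le1+\eta\,\mathbb E_{S\sim p}\big[\mathbb E_t\hat g+6\eta V\big]\le e^{8\eta\gamma}.$$
Thus $e^{-8\eta\gamma t}\sum_Se^{\eta Z_t(S)}$ is a supermartingale starting at $|\Pi|$, where $Z_t$ is the score after round $t$. By Markov's inequality, with probability at least $1-\beta/4$,
$$\max_SZ_m(S)\le8\gamma m+\lambda/\eta.\tag{4}$$

**The scores bound the errors.** Fix $S$, and let $\zeta_t$ be one of $\hat c_t(S)$, $-\hat c_t(S)$ and $-\hat g_t(S)$. By (3), $\mathbb E_te^{\eta\zeta_t}\le\exp(\eta\mathbb E_t\zeta_t+\eta^2V_t)$. Markov's inequality for the resulting supermartingale gives
$$\sum_t(\zeta_t-\mathbb E_t\zeta_t)\le\eta\sum_tV_t+\lambda/\eta$$
except with probability $\beta/(4|\Pi|)$. When all $3|\Pi|$ such inequalities hold,
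$$m|\hat F(S)-F(S)|\le\Big|\sum_t(\hat c_t-\mathbb E_t\hat c_t)\Big|+\sum_t\mathbb E_t\hat g_t\le Z_m(S)+2\lambda/\eta .$$
Together with (4) and $3/\eta=6M^3N/\gamma$, this proves the proposition. ∎

**Skipped rounds.** Suppose the learner skips some rounds on the basis of the hit set alone. Freezing the supermartingales in those rounds proves the same bound for the total error over the remaining rounds, with $m$ replaced by their number.

## B Proofs of Theorems 2(a) and 1(a)

Fix a question. Write $X=X_t(S)$ when $S$ is understood.

### B.1 Tiles and variants

For each hit $h$, cut the document at the ends of $\{h\}$ and of $[h-L+1,h+L-1]$. This divides $U$ into at most $4\kappa$ intervals, each shorter than $L$. Divide each into its maximal dyadic subintervals, called *tiles*. There are at most $8\kappa D$ tiles, and every hit is a tile by itself.

Say that $X$ *splits* an interval if the interval meets both $X$ and its complement. Call an interval *marked* if it is empty or both its ends are marks of $S$. A split interval contains the first or last block of a retrieved chunk. Therefore:

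> $(\ast)$ The context $X$ splits at most $2k$ tiles and at most $2kD$ dyadic intervals. A split dyadic interval and both its halves are marked.

A split tile $T$ contains no hit, so each retrieved chunk meets it in a prefix or a suffix, if at all. The *hole* $G_T=T\setminus X$ is thus a nonempty proper subinterval of $T$. Its *kind* is prefix, suffix or interior.

Let $\bar X$ be the union of the tiles meeting $X$. A *variant* of $X$ is a set
$$X'=\bar X\setminus\bigcup_{T\text{ split}}G'_T .$$
Here $G'_T$ is a prefix of $T$ if $G_T$ is a prefix, a suffix if $G_T$ is a suffix, and any subinterval if $G_T$ is interior. The choices $\varnothing$ and $T$ are always allowed. The variant is *marked* if every $G'_T$ is marked.

**Lemma 1.** *For $\tau=2$, every marked variant of $X$ is available to $S$.*

*Proof.* For each retrieved chunk $C$, fix a hit $h\in C$, and let $\bar C$ be the union of the tiles meeting $C$. By the choice of cuts, $\bar C\subseteq[h-L+1,h+L-1]$. It is a marked interval, because its first and last tiles contain the first and last blocks of $C$. Let $C'$ be the maximal interval of $X'\cap\bar C$ containing $h$. Its ends are ends of $\bar C$ or of new holes, so $C'$ is marked.

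We claim that the intervals $C'$ cover $X'$. Let $r\in X'$ lie in tile $T$, and choose a retrieved chunk $C$ as follows.

- If $T$ is not split, then $T\subseteq X$. Choose $C\ni r$.
- If $T$ is split, then by the definition of a variant, $r$ is joined within $T\cap X'$ to an end block of $T$ that belongs to $X$. Choose $C$ containing that block. Since $C\not\supseteq T$, the hit of $C$ lies beyond that end of $T$.

In both cases the tiles strictly between $T$ and the hit of $C$ lie inside $C$, so they are not split. Hence all blocks from $r$ to that hit lie in $X'\cap\bar C$, and $r\in C'$.

If $|C'|\le L$, then $C'$ is a pool chunk. Otherwise replace it by its first $L$ blocks and its last $L$ blocks. Both are pool chunks, and since $C'\subseteq[h-L+1,h+L-1]$, both contain $h$ and together they cover $C'$. We now have at most $2k$ chunks with union $X'$. A minimal subfamily with the same union has ply at most two, because among three intervals sharing a point, one lies in the union of the others. ∎

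### B.2 Proof of Theorem 2(a)

For a dyadic interval $I$, let $\nu(I)=\Pr_{S\sim p}[X_t(S)\text{ splits }I]$. The *cells* are the maximal dyadic subintervals of tiles with $\nu(I)\le\gamma/\sigma$. Singletons are never split, so the cells partition $U$.

Each cell is a tile or a half of an interval with $\nu>\gamma/\sigma$. By $(\ast)$, $\sum_I\nu(I)\le2kD$. The number of cells is therefore
$$E\le8\kappa D+4kD\sigma/\gamma=O(\kappa\sigma D/\gamma).$$

Let $X^-$ be the union of the cells contained in $X$, and $X^+$ the union of the cells meeting $X$. Both are variants of $X$. Each end of a nonempty new hole is an end of the old hole or of a split cell, so both are marked, and Lemma 1 makes them available. Set
$$c_S(u)=u(X^-),\qquad g_S(u)=u(X^+)-u(X^-).\tag{5}$$

Monotonicity gives the first part of (2). Also $g_S(u)\le1$, and $g_S(u)=0$ unless one of the at most $\sigma$ evidence blocks lies in a split cell. Hence $\mathbb E_pg_S(u)\le\gamma$.

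Each $X^\pm$ is a union of at most $k$ intervals made of whole cells. We may therefore take $M\le\Lambda$ and $N\le\Lambda\gamma^{-2k}$, since there are at most $(E+1)^{2k}$ such sets. Proposition 1 finishes the proof. ∎

Here and in Appendix C, only the marks of the retrieved chunks are used. If the trial is chosen after the question is seen, build the pool from those chunks alone. Then $P=O(k^2D^2)$, which proves the last sentence of Theorem 2.

### B.3 Proof of Theorem 1(a)

Use the same cells. Let $[a_i,b_i]$ be the retrieved chunks from left to right, with $a_{i+1}=\infty$ after the last. Let $I$ be the cell containing $b_i$.

- If $I$ is split, put $b_i^-=\min I-1$ and $b_i^+=\min\{\max I,\ a_i+L-1,\ a_{i+1}-1\}$. A split cell contains no hit, so $[a_i,b_i^-]$ still contains a hit.
- Otherwise put $b_i^\pm=b_i$. In this case $I\subseteq X$, so $b_i=\max I$ or $b_i=a_{i+1}-1$.

For either sign, the intervals $[a_i,b_i^\pm]$ are disjoint pool chunks containing hits. Their union $X^\pm$ is thus available with $\tau=1$. We have $X^-\subseteq X\subseteq X^+$, and $X^+\setminus X^-$ lies in split cells. So (5) again satisfies (2).

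Each $a_i$ has at most $|U|\le2\kappa L$ values. Given the left ends, each $b_i^\pm$ is the last block of a cell or one of two further values. The number of contexts is thus at most $(1+2\kappa L(E+2))^k\le\Lambda(L/\gamma)^k$. Apply Proposition 1. ∎

## C Proof of Theorem 2(b)

We build a bracket that does not depend on the reader, and verify (2) for $u(X)=\mathbf 1[R\subseteq X]$. Averaging with the weights $w_t$ then gives (2) for every admissible conjunctive reader.

Write $e(G)=\mathbf 1[R\cap G=\varnothing]$. Every variant satisfies
$$\mathbf 1[R\subseteq X']=\mathbf 1[R\subseteq\bar X]\prod_{T\text{ split}}e(G'_T).\tag{6}$$

**Expanding one hole.** For dyadic $I\subseteq J$, let $\mathrm{last}(J,I)$ be the indicator that $R\cap J$ is nonempty and its last block lies in $I$. Define $\mathrm{first}(J,I)$ in the same way with the first block. For a split tile $T$ with hole $G$, choose intervals as follows.

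- If $G$ is a suffix, let $J^-=T$.
- If $G$ is a prefix, let $J^+=T$.
- If $G$ is interior and dyadic, let $J^-=G$.
- Otherwise let $J^-,J^+$ be the left and right halves of the smallest dyadic interval containing $G$.

Let $\mathcal I^\pm$ be the set of maximal dyadic subintervals of $G$ lying in $J^\pm$; it is empty if $J^\pm$ was not defined. The members of $\mathcal I^-$ partition a suffix of $J^-$, and those of $\mathcal I^+$ partition a prefix of $J^+$. Hence $|\mathcal I^\pm|\le D$ and
$$e(G)=\Big(1-\sum_{I\in\mathcal I^-}\mathrm{last}(J^-,I)\Big)\Big(1-\sum_{I'\in\mathcal I^+}\mathrm{first}(J^+,I')\Big).\tag{7}$$

**Local tests.** A *local test* in $T$ is a formal expression of one of the forms
$$1,\qquad \mathrm{last}(J,I),\qquad \mathrm{first}(J,I),\qquad \mathrm{last}(J^-,I)\,\mathrm{first}(J^+,I').$$
All intervals are dyadic subintervals of $T$, and $J^-,J^+$ are the two halves of one interval. Write $\hat I$ for the dyadic parent of $I$. Every local test other than $1$ has a *parent*, defined by these rules.

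- In a product, replace $I'$ by its dyadic parent. If $I'=J^+$, drop the second factor instead.
- In a single factor with $I\ne J$, replace $I$ by $\hat I$.
- In a single factor with $I=J\ne T$, replace both arguments by $\hat J$.
- A single factor with $I=J=T$ has parent $1$.

The value of a test never exceeds that of its parent. Each test has at most five children and depth at most $2D$.

Few local tests can equal one. Given the first argument $J$ of the first factor, at most $2D+D^2$ do so. Under assumption (i), at most $\sigma D$ choices of $J$ meet $R$. Under assumption (ii), an interior hole is a union of whole chunks and so has at least $L/\sigma$ blocks. Every $J$ in a term of (7), or in an ancestor of such a term, then equals $T$ or has at least $L/(2\sigma)$ blocks. There are at most $4\sigma+1$ such intervals. In both cases, of the local tests in $T$ that arise from any candidate, only $O(\sigma D^3)$ equal one.

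**The forest.** The *pattern* of $X$ consists of $\bar X$, the split tiles, and the kinds of their holes. Since $\bar X$ is a union of at most $k$ intervals of whole tiles, there are $(\kappa D)^{O(k)}$ patterns.

A *node* $v$ is a pattern together with one local test for each of its split tiles. Its value $A_v$ is $\mathbf 1[R\subseteq\bar X]$ times the product of these tests. A node is a root if all its tests are $1$. Otherwise its parent is obtained by replacing the rightmost test other than $1$ by the parent of that test. Thus $A_v\le A_{\mathrm{parent}(v)}$.

By (6) and (7), $\mathbf 1[R\subseteq X_t(S)]$ is a signed sum of at most $(D+1)^{4k}$ node values. Call these nodes the *terms* of $S$, and let $\mathcal A(S)$ consist of the terms and their ancestors. Keep only the nodes of $\bigcup_S\mathcal A(S)$. This forest has depth at most $4kD$, and each node has at most $10k$ children. By the counts above, some $M_0=(\kappa\sigma D)^{O(k)}$ bounds each of the following:

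- the number of roots;
- the number of children of any node;
- every $|\mathcal A(S)|$;
- the number of nodes with $A_v=1$, for every admissible $R$.

**Nodes can be measured.** We have $\mathrm{last}(J,I)=e(G_1)-e(G_2)$, where $G_1$ and $G_2$ are the suffixes of $J$ starting at the right and left ends of $I$. The same holds for $\mathrm{first}$ with prefixes. A suffix of $J^-$ and a prefix of $J^+$ together form an interval, and $e(G)e(G')=e(G\cup G')$. Finally, $1=e(\varnothing)$.

So each local test is a signed sum of at most four values $e(G')$, where each $G'$ is an interval. For a suffix hole, only the tests $1$ and $\mathrm{last}(T,I)$ arise, and these use only suffixes of $T$. Prefix holes are symmetric. By (6), $A_v$ is therefore a signed sum of at most $16^k$ values $u(X')$ on variants, and this expansion depends only on $v$.

If $v\in\mathcal A(S)$, these variants are marked for $S$. Indeed, every interval $I$ that is an argument in $v$ contains a maximal dyadic subinterval of the hole of its tile $T$. So either $I=T$, or $\hat I$ meets the hole without lying in it and is split. In both cases $I$ is marked by $(\ast)$. The ends of the intervals $G'$ are ends of such arguments. By Lemma 1, the variants are available to $S$.

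**Pruning.** Let $\nu(v)=\Pr_{S\sim p}[v\in\mathcal A(S)]$ and $\delta=\gamma/M_0^2$. Call $v$ *heavy* if $\nu(v)>\delta$, and *light* otherwise. Ancestors of heavy nodes are heavy. A light node is a *frontier* node if it is a root or its parent is heavy. Define
$$c_S=\sum_{v\text{ a heavy term of }S}\pm A_v,\qquad g_S=M_0\sum_{v\in\mathcal A(S)\text{ frontier}}A_v,$$
with the signs from the expansion of $S$. Writing each $A_v$ in terms of variants turns these into linear forms on at most $16^kM_0$ available contexts, with coefficients of absolute value at most $16^kM_0^2$.

There are at most $M_0$ light terms of $S$. Each is a frontier node or a descendant of one in $\mathcal A(S)$, and its value is at most that node's value. This gives the first part of (2). For the second,
$$\mathbb E_p\,g_S=M_0\sum_{v\text{ frontier}}\nu(v)A_v\le M_0^2\delta=\gamma .$$

Since $\sum_v\nu(v)\le M_0$, at most $M_0/\delta$ nodes are heavy. Every heavy or frontier node is a root or a child of a heavy node, so there are at most $M_0+M_0^2/\delta\le2M_0^4/\gamma$ of them. We have a bracket with $M\le\Lambda$ and $N=2\cdot16^kM_0^4/\gamma\le\Lambda/\gamma$. Proposition 1 finishes the proof. ∎

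## D Proofs of the Lower Bounds

### D.1 An information lemma

**Lemma 2.** *Let $\xi^1,\dots,\xi^B$ be independent and uniform in a set of size $A\ge8$. In each round the learner sees a fresh observation, independent of the $\xi^i$, that includes a uniform $i\in[B]$. It then takes an action that guesses at most one element of the set, and receives a bit. The mean of the bit is a known function $\mu$ of the observation and the action, increased by $\Delta\le1/16$ if the guess equals $\xi^i$. Suppose that $\mu\in[1/4,3/4]$ whenever a guess is made.*

*If $m\le AB/(224\Delta^2)$, then with probability at least $1/2$, the learner's final estimates are right for fewer than half of the $\xi^i$.*

*Proof.* Fix $i$ and all the other hidden values. Let $\mathbb P_a$ be the law of the transcript, including the final estimates, when $\xi^i=a$. Let $\mathbb P_0$ be its law when no increase is given for $i$. Let $n_a$ count the rounds that show $i$ and guess $a$.

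The divergence between Bernoulli laws with means $\mu$ and $\mu+\Delta$ is at most $\Delta^2/((\mu+\Delta)(1-\mu-\Delta))\le7\Delta^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le7\Delta^2\,\mathbb E_0n_a$, and $\sum_a\mathbb E_0n_a\le m/B$. By the inequalities of Pinsker and Jensen, the estimate of $\xi^i$ is right with probability at most
$$\frac1A+\sqrt{\frac{7\Delta^2m}{2AB}}\le\frac14 .$$
Markov's inequality for the number of right estimates completes the proof. ∎

**Common geometry.** Put $\ell=L/4$. Divide the document into $K/3$ *stretches*, and number the blocks of each stretch $-L,\dots,L$. Block $0$ is its *center*. A chunk containing a center stays inside that stretch and misses the blocks $\pm L$. Group the stretches into $B=K/(3k)$ *gadgets* of $k$ stretches each. Every gadget has its own hidden value $\xi$, and every question concerns a uniformly random gadget.

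### D.2 Proof of Theorem 1(b)

Let $\xi\in\{0,\dots,2\ell-1\}^k$. The *target* in stretch $j$ of the gadget is $[-\ell-\xi_j,\ 3\ell-1-\xi_j]$. It has exactly $L$ blocks and contains the center. The hits of a question are the $k$ centers. Its evidence is

- the $2k$ end blocks of the targets, with probability $2\epsilon$;
- the first center, with probability $1/2$;
- block $L$ of the first stretch otherwise. This block is never returned.

In a disjoint index each center lies in at most one chunk. The first kind of evidence is therefore covered exactly when the index contains all $k$ targets. Say that an index guesses a value if it contains all the targets of that value. A disjoint index makes at most one guess, and Lemma 2 applies with $A=(L/2)^k$, $\Delta=2\epsilon$, and $\mu=1/2$ at every guess.

The expected value of a partition is $1/2$ plus $2\epsilon$ times the fraction of gadgets it guesses correctly. The two pieces of a stretch outside its target have lengths between $\ell+1$ and $3\ell$, so some member of $\Pi^\star$ guesses every gadget correctly. A partition that is right on fewer than half of them loses more than $\epsilon$. Selection thus requires $m>B(L/2)^k/(896\epsilon^2)$. ∎

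### D.3 Proof of Theorem 3

Put $d=2k$ for part (a), and $d=k=1$ for part (b). Let $q$ be the largest multiple of $4$ with $q\le1/(4d\epsilon)$. The hypotheses give $16\le q<\ell$ and $q\ge1/(8d\epsilon)$.

Each stretch has two *zones*: the blocks $\ell+1,\dots,\ell+q$ and their mirror image. Number the blocks of a zone $1,\dots,q$ going away from the center. A gadget uses all its $2k$ zones in part (a), and one zone in part (b). Its hidden value is $\xi\in\{q/4+1,\dots,3q/4\}^d$. A question is of one of two types, each with probability $1/2$.

**Outer questions.** Choose a used zone uniformly. The only hit is the block $\pm L$ on that side of the stretch. The evidence is one uniformly random block of the zone. These questions do not depend on $\xi$.

**Central questions.** The hits are the $k$ centers. Define $\psi(X)$ as the maximum of two numbers:

- the number of zones $j$ whose block $\xi_j+1$ lies in $X$;
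- the indicator that, for every $j$, block $\xi_j$ of zone $j$ lies in $X$.

The reader is uniform among $dq$ Boolean functions. They are the $d(q-1)$ indicators that block $i$ of zone $j$ lies in $X$, for $i\ne\xi_j+1$, and the $d$ functions $\mathbf 1[\psi(X)\ge i]$ for $1\le i\le d$. Each is monotone and depends on at most $2d$ blocks.

Any context served for a central question contains exactly the first $x_j$ blocks of zone $j$, for some vector $x$. On such contexts,
$$\psi=\sum_j\mathbf 1[x_j>\xi_j]+\mathbf 1[x=\xi].$$
The verdict therefore has mean
$$\frac{1}{dq}\Big(\sum_jx_j+\mathbf 1[x=\xi]\Big).\tag{8}$$
When $d=1$, the function $\psi$ agrees on these contexts with the indicator of block $\xi_1$. We use that indicator instead, so that every question in part (b) has one evidence block.

**Values of partitions.** Suppose the central chunks of a partition give the vector $x$ in a gadget. The chunk containing an outer hit is not the central chunk, so it covers at most $q-x_j$ blocks of zone $j$. By (8), the expected value on that gadget is at most
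$$\frac12+\frac{\mathbf 1[x=\xi]}{2dq}.$$
Cut every used zone between its blocks $\xi_j$ and $\xi_j+1$, and cut every unused zone anywhere. This gives a member of $\Pi^\star$ that attains $\frac12+\frac1{2dq}$ on all gadgets. A partition with $x=\xi$ on fewer than half of the gadgets thus loses more than $1/(4dq)\ge\epsilon$.

On a central question, a trial guesses $x$ if $x$ is a possible hidden value. By (8), Lemma 2 applies with $A=(q/2)^d$ and $\Delta=1/(dq)$. Selection requires
$$m>\frac{B\,(q/2)^d(dq)^2}{224}=\Omega_k\big(K/\epsilon^{d+2}\big).\qquad∎$$

## E Proof of Theorem 4

**Local terms.** For $a\le x\le y\le b$ such that $[a,y]$ and $[x,b]$ are chunks, put
$$G(a,x,y,b)=\sum_t\mathbf 1\big[H_t\cap[a,b]\ne\varnothing\big]\,u_t([x,y]).$$
Cut the union of an index $S$ at the ends of all its chunks. This gives at most $2K$ pieces $[x,y]$. For each piece, let $[a,b]$ be the union of the chunks containing it. The piece is returned exactly when $H_t$ meets $[a,b]$. Since $u_t$ is additive, $mF(S)$ is the sum of $G(a,x,y,b)$ over the pieces. We define $m\hat F(S)$ as the same sum of estimates. For a partition the pieces are the chunks, so $\hat F$ is additive over chunks.

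**Local candidates.** For each quadruple, define two candidates. Their common index consists of the nonempty intervals in the table below, and they return contexts according to the first row that applies.

| Condition | First candidate | Second candidate |
|---|---|---|
| $H_t$ meets $[a,x-1]$ | $[a,y]$ | $[a,x-1]$ |
| $H_t$ meets $[y+1,b]$ | $[x,b]$ | $[y+1,b]$ |
| $H_t$ meets $[x,y]$ | $[x,y]$ | $\varnothing$ |
| otherwise | $\varnothing$ | $\varnothing$ |

The difference of their total values is $G(a,x,y,b)$. They have $k=1$ and density at most $5$, and the reader is conjunctive with $\sigma=1$. Let $\Pi_j$ consist of the candidates with $\lceil x/L\rceil=j$. Then $|\Pi_j|\le2L^4$.

**Sharing the verdicts.** Run one copy of Algorithm 1 on each $\Pi_j$, with the brackets of Appendix C and failure probability $\beta/n$. The copies sample their chunks independently. Apply the deletion rule with $\tau=2$ to the union of their samples, and serve the result.

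A copy is *near* a question if some pool chunk of some member of $\Pi_j$ meets $U$. All those chunks lie within $O(L)$ of position $jL$, so only $O(\kappa)$ copies are near any question. For a copy that is not near, all contexts are empty and have value zero, and it skips the round. If $m_j$ counts the rounds not skipped by copy $j$, then $\sum_jm_j=O(\kappa m)$.

For a near copy, call the round clean if its own sample is clean and no other copy sampled a chunk meeting $U$. Define $Q$ using this event. Choose $P=O(\kappa D^2)$ to bound the number of chunks meeting $U$ in all the drawn pools together. Then (1) holds unchanged, and so does the proof of Proposition 1.

**Error.** With probability at least $1-\beta$, for every $j$, the total value of every candidate in $\Pi_j$ is estimated with error at most
$$8\gamma m_j+(\kappa D)^{O(1)}\log(n/\beta)/\gamma^2 .$$
A piece starts at the first block of a chunk or just after the last block of one. An index of density at most $\rho$ therefore has at most $2\rho$ pieces for each $j$. Summing over its at most $2K$ pieces,
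$$m\,|\hat F(S)-F(S)|\le O(\kappa\rho\gamma m)+K(\kappa D)^{O(1)}\log(n/\beta)/\gamma^2 .$$
Taking $\gamma$ to be a small constant times $\epsilon/(\kappa\rho)$ gives the stated bound on $m$.

**Time complexity.** There are $O(nL^3)$ local candidates, and each has polynomially many forest nodes. Since $k=1$, the probability $Q(X)$ for copy $j$ is a sum over $S\in\Pi_j$ and over sets of at most two pool chunks. This sum is multiplied by the probability that the other copies sample nothing meeting $U$. That probability is a product over the other copies of averages of powers of $1-\theta$. Each round therefore takes $\mathrm{poly}(n)$ operations. ∎
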